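\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\M}{\overline{M}}
\newcommand{\bigO}{\mathcal{O}}

\title{\Large\bf Simple Convergence Proofs for Dominant Set Clustering\\
with Frank-Wolfe Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates of Johnell and Chehreghani for
standard, pairwise, and away-steps Frank-Wolfe in Dominant Set Clustering. All
three rates follow from estimating the sum of the step sizes. For the pairwise
method, one use of the pigeonhole principle replaces the enumeration of swap
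steps and reduces the factor $6n!$ to $4n$. The other two constants improve as
well. We also show that the original pairwise bound needs a restriction on the
first few iterations when the starting point is arbitrary, and that it needs
none for the starting points proposed with it.
\end{abstract}

\section{Introduction}

Clustering from pairwise similarities asks for groups of objects that resemble
each other more than they resemble the rest. Dominant Set Clustering (DSC)
\cite{pavan} finds such a group by locally maximizing a quadratic form over the
simplex, traditionally with replicator dynamics. Johnell and Chehreghani
\cite{jc} use instead the Frank-Wolfe algorithm (FW) \cite{fw} and its pairwise
(PFW) and away-steps (AFW) variants \cite{lj}. Their main result, Theorems 1--3
of \cite{jc}, is an explicit $\bigO(1/\sqrt t)$ bound on the Frank-Wolfe gap of
each method after $t$ steps.

The difficult case is PFW, where the boundary of the simplex can cut many
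consecutive steps short. The known proof sorts these steps into drops and swaps.
It argues that swaps permute the coordinates and never revisit a point, counts
the possible arrangements for each support size, and sums the counts. For $n$
objects, this puts a factor $n!$ in the bound.

In this paper, we avoid that analysis. While the gap is large, every step, cut
short or not, increases the objective in proportion to its size. It therefore
suffices to show that the step sizes have a large sum. If $n$ consecutive PFW
steps are all cut short, then some object is chosen first as the best one and
later as the worst one. The gradient must have moved in between, and so these
steps cannot all be tiny.

The proof is self-contained, leaves the algorithms unchanged, and gives
constants at least as good as those of \cite{jc} in all three theorems. One
qualification is unavoidable. For arbitrary starting points, the PFW bound of
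\cite{jc} can be false while $t$ is smaller than the size of the initial
support. We prove it for all other $t$, and for every $t\ge1$ from each starting
point used in \cite{jc}.

\section{Dominant Set Clustering}

Let $\bA=(a_{ij})$ be a symmetric $n\times n$ matrix of nonnegative similarities
with zero diagonal, where $n\ge2$. Write $\underline M$ and $\M$ for its least
and greatest off-diagonal entries. DSC reads a cluster off the support of a
local solution of
\begin{equation}\label{eq:stqp}
\text{maximize } f(\bx)=\bx^T\bA\bx
\quad\text{over}\quad
\Delta=\Big\{\bx\in\mathbb R^n:\ \bx\ge\mathbf 0,\ \sum_k x_k=1\Big\}.
\end{equation}

At a point $\bx\in\Delta$, put $f=f(\bx)$, $\br=\bA\bx=\frac12\nabla f(\bx)$ and
$\sigma=\{k:x_k>0\}$. Choose a \emph{best} index $i\in\arg\max_k r_k$ and a
\emph{worst} index $j\in\arg\min_{k\in\sigma}r_k$, breaking ties in any way.
Since $f=\sum_k x_kr_k$ is an average over $\sigma$,
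\begin{equation}\label{eq:order}
0\le r_j\le f\le r_i\le\M .
\end{equation}
The \emph{Frank-Wolfe gap} at $\bx$ is
\[
g=\max_{\mathbf s\in\Delta}\nabla f(\bx)^T(\mathbf s-\bx)=2(r_i-f).
\]
It vanishes exactly at the stationary points of \eqref{eq:stqp}.\footnote{This
is the gap of Definition 1 in \cite{jc}. The pseudocode there stores half of it,
so our upper bounds cover that quantity too.}

\section{Frank-Wolfe for Dominant Set Clustering}

\paragraph{Step Sizes}
A step moves from $\bx$ to $\bx+\gamma\bd$. With $u=\bd^T\br$ and
$c=-\bd^T\bA\bd$, we have
\begin{equation}\label{eq:expand}
f(\bx+\gamma\bd)-f(\bx)=\gamma\,(2u-\gamma c).
\end{equation}
The three directions are listed below, where $\be_k$ is the $k$-th unit vector.
The values of $c$ use $a_{kk}=0$.
\[
\begin{array}{l|cccc}
 & \bd & u & c & \gamma_{\max}\\ \hline
\text{FW} & \be_i-\bx & r_i-f & 2r_i-f & 1\\
\text{away} & \bx-\be_j & f-r_j & 2r_j-f & x_j/(1-x_j)\\
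\text{pairwise} & \be_i-\be_j & r_i-r_j & 2a_{ij} & x_j
\end{array}
\]
Exact line search gives
\begin{equation}\label{eq:step}
\gamma=\min(\gamma_{\max},\,u/c),
\end{equation}
where $u/c$ is read as $+\infty$ if $c\le0$. We call the step \emph{clipped} if
$\gamma=\gamma_{\max}$. A step in the FW direction is never clipped, because
$c=2u+f\ge2u$. A clipped step in either other direction sets $x_j$ to zero.

\paragraph{Algorithms}
Each method starts at some $\bx_0\in\Delta$ and takes steps only while the gap
is positive. FW always uses the FW direction, and PFW always uses the pairwise
direction. AFW uses the FW direction if $r_i-f\ge f-r_j$ and the away direction
otherwise. (In the latter case $f>r_j$, so $x_j<1$.) These are Algorithms 2, 3
and 4 of \cite{jc}, which update $\br$ by adding $\gamma\bA\bd$ and update $f$
by \eqref{eq:expand}. By \eqref{eq:order} and the AFW rule, every step of every
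method satisfies
\begin{equation}\label{eq:slope}
u\ge r_i-f=g/2>0 .
\end{equation}
We write $\br^{(\ell)}$, $\sigma_\ell$, $i_\ell$, $j_\ell$ and $g_\ell$ for the
quantities at the iterate $\bx_\ell$, including the last iterate. Step $\ell$
leads from $\bx_\ell$ to $\bx_{\ell+1}$ and has size $\gamma_\ell$.

\section{Analysis of Convergence Rates}

For nonconvex objectives, \cite{lacoste} proves the $\bigO(1/\sqrt t)$ rate for
FW, and \cite{brz} proves it for AFW on the simplex. The factorial count of swap
steps used in \cite{jc} comes from \cite{lj}. It is also the tool used for PFW
in \cite{pedregosa} and, recently, in \cite[Lemma 7]{giang}. Other works avoid
the count by changing the algorithm: \cite{rz} chains short steps under a frozen
gradient, and \cite{palmieri} caps the number of consecutive swaps.

Two ingredients below are standard. These are the sufficient increase inequality
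behind Lemma~\ref{lem:sum}, and the support count for AFW, which we take from
\cite{lj,brz,jc}. The idea of treating several short steps together, because the
gradient hardly changes along them, underlies \cite{rz}. It also appears in
Lin's asymptotic convergence proof for decomposition methods for support vector
machines \cite{lin}. Lemma~\ref{lem:window} is a quantitative form of this idea
for unmodified PFW, and we know of no earlier statement of it.

Fix a run of $t\ge1$ steps, so that $\M>0$, and let
\[
\tilde g_t=\min_{0\le\ell\le t}g_\ell,\qquad
G=\tilde g_t/2,\qquad
H_t=f(\bx_t)-f(\bx_0).
\]
The first lemma bounds the step sizes from above, and the next two bound them
from below.\footnote{The appendix contains all proofs.}

\begin{lem}\label{lem:sum}
For all three methods, $G\,(\gamma_0+\dots+\gamma_{t-1})\le H_t$.
\end{lem}

\begin{lem}\label{lem:single}
In FW and AFW, every unclipped step has size at least $G/\M$.
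\end{lem}

\begin{lem}\label{lem:window}
In PFW, if $m=|\sigma_s|$ and $s+m\le t$, then
$\gamma_s+\dots+\gamma_{s+m-1}\ge G/(2\M)$.
\end{lem}

Comparing the bounds gives the rates, numbered as in \cite{jc}. The starting
point is arbitrary.

\begin{thm}\label{thm:fw}
For FW and $t\ge1$,
\[
\tilde g_t\le2\sqrt{\frac{\M H_t}{t}} .
\]
\end{thm}

\begin{thm}\label{thm:pfw}
For PFW and $t\ge|\sigma_0|$,
\[
\tilde g_t\le2\sqrt{\frac{4n\M H_t}{t}} .
\]
\end{thm}

\begin{thm}\label{thm:afw}
For AFW and $t\ge|\sigma_0|$, that is, whenever the denominator is positive,
\[
\tilde g_t\le2\sqrt{\frac{2\M H_t}{t+1-|\sigma_0|}} .
\]
\end{thm}

Since $H_t\le\M$ by \eqref{eq:order}, we obtain the common rate.

\begin{cor}
FW, PFW and AFW all satisfy $\tilde g_t=\bigO(1/\sqrt t)$.
\end{cor}

Theorems \ref{thm:fw} and \ref{thm:afw} imply their counterparts in \cite{jc},
which have $2\M-\underline M\ge\M$ in place of $\M$.\footnote{The proofs in
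\cite{jc} use the estimate
$g_\ell^2\le4(2\M-\underline M)(f(\bx_{\ell+1})-f(\bx_\ell))$ for the FW
direction. For $n=2$, $a_{12}=1$ and $\bx_\ell=\be_1$ it reads $4\le2$.
Lemma~\ref{lem:single} avoids this problem by using the gap after the step.}
Since $4n\le6n!$, Theorem~\ref{thm:pfw} implies, for $t\ge|\sigma_0|$, the PFW
bound of \cite{jc}:
\begin{equation}\label{eq:old}
\tilde g_t\le2\sqrt{\frac{6n!\,\M H_t}{t}} .
\end{equation}

\paragraph{Initialization}
Inequality \eqref{eq:old} is stated in \cite{jc} without a range for $t$. From a
vertex, Theorem~\ref{thm:pfw} already covers every $t\ge1$. The other starting
points used there are the barycenter and the points with one coordinate $1/2$
and the rest $1/(2(n-1))$. Part (a) below covers both. Part (b) shows that for
arbitrary starting points the threshold $|\sigma_0|$ cannot be lowered.

\begin{prop}\label{prop:early}
(a) If all positive coordinates of $\bx_0$ are at least $1/(6n)$, then PFW
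satisfies \eqref{eq:old} for every $t\ge1$.
(b) For all integers $1\le t<m$, some run of PFW with $|\sigma_0|=m$ violates
\eqref{eq:old}.
\end{prop}

\section{Conclusion}

We derived the three Frank-Wolfe rates for DSC from the sum of the step sizes.
For PFW, the argument needs no distinction between drops and swaps and no count
of arrangements. It shows that the unmodified method reaches a gap of at most
$\epsilon\le\M$ within $\bigO(n\M^2/\epsilon^2)$ steps.

\section*{Appendix -- Proofs}

\subsection*{Proof of Lemma \ref{lem:sum}}
Every step has $\gamma c\le u$ by \eqref{eq:step}. By \eqref{eq:expand} and
\eqref{eq:slope}, it increases $f$ by at least $\gamma u\ge\gamma G$. Sum over
the steps. \qed

\subsection*{Proof of Lemma \ref{lem:single}}
An unclipped step has $\gamma c=u$. For the away direction, $c=r_j-u\le\M$, so
$G\le u\le\gamma\M$.

For the FW direction, $c=r_i+u$, so the new objective value is
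$f+\gamma u=f+u-\gamma r_i=(1-\gamma)r_i$. Each entry of the new vector
$(1-\gamma)\br+\gamma\bA\be_i$ exceeds this value by at most $\gamma\M$. The new
gap is therefore at most $2\gamma\M$, and again $G\le\gamma\M$. \qed

\subsection*{Proof of Lemma \ref{lem:window}}
A single unclipped step has size $u/(2a_{ij})\ge G/(2\M)$. So assume that all
$m$ steps are clipped, and thus each sets the weight of its worst index to zero.

The $m+1$ indices $j_s,\dots,j_{s+m}$ cannot be distinct elements of $\sigma_s$.
Hence one of them, say $j=j_q$, lies outside $\sigma_s$ or was set to zero by an
earlier one of these steps. Its weight in $\bx_q$ is positive, and only best
indices gain weight, so $j=i_p$ for some $s\le p<q$. Thus $j$ is best at time
$p$ and worst at time $q$. With $i=i_q$, this gives
\[
r^{(p)}_i-r^{(p)}_j\le0,
\qquad
r^{(q)}_i-r^{(q)}_j\ge g_q/2\ge G .
\]
Step $\ell$ changes each $r_k$ by $\gamma_\ell(a_{ki_\ell}-a_{kj_\ell})$, which
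is at most $\gamma_\ell\M$ in absolute value. Therefore
$G\le2\M(\gamma_p+\dots+\gamma_{q-1})$. \qed

\subsection*{Proof of Theorem \ref{thm:fw}}
No step is clipped, so Lemmas \ref{lem:sum} and \ref{lem:single} give
$H_t\ge tG^2/\M$. \qed

\subsection*{Proof of Theorem \ref{thm:pfw}}
Cut the run into consecutive blocks, giving $|\sigma_s|\le n$ steps to the block
that starts at time $s$. Let $K$ be the number of complete blocks. Then $K\ge1$
because $t\ge|\sigma_0|$, and so $t<(K+1)n\le2Kn$. Lemmas \ref{lem:sum} and
\ref{lem:window} give $H_t\ge KG^2/(2\M)\ge tG^2/(4n\M)$. \qed

\subsection*{Proof of Theorem \ref{thm:afw}}
Let $K$ steps be unclipped. Each adds at most one index to the support, and each
of the other $t-K$ steps shrinks the support by one. Hence
$1\le|\sigma_0|+K-(t-K)$, that is, $K\ge(t+1-|\sigma_0|)/2$. Lemmas
\ref{lem:sum} and \ref{lem:single} give $H_t\ge KG^2/\M$. \qed

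\subsection*{Proof of Proposition \ref{prop:early}}
(a) By Theorem~\ref{thm:pfw} we may assume $t<|\sigma_0|\le n$, so that
$nt\le n!$. By \eqref{eq:step} and $G\le\M$,
\[
\gamma_0\ge\min\Big(\frac1{6n},\frac{G}{2\M}\Big)\ge\frac{G}{6n\M}.
\]
Lemma~\ref{lem:sum} gives $H_t\ge G^2/(6n\M)\ge tG^2/(6n!\,\M)$.

(b) Take $n=m+1$, let $a_{kn}=a_{nk}=1$ for $k\le m$, and let all other entries
be zero. At a point with $x_n=y<1/2$,
\[
r_1=\dots=r_m=y,\qquad r_n=1-y,\qquad f=2y(1-y),\qquad g=2(1-y)(1-2y).
\]
Here the best index is $n$, and $u/c=1/2-y$. For $0<\delta<1/(2m)$, start from
$\bx_0=(\delta,\dots,\delta,1-(m-1)\delta,0)$ and break ties by the smallest
index. Each of the first $t\le m-1$ steps moves weight $\delta$ to index $n$. As
$\delta\to0$ we get $\tilde g_t\to2$ and $H_t\to0$. So \eqref{eq:old} fails, and
it would fail with any constant in place of $6n!$. \qed

\medskip
The failure also occurs without ties. Take $n=3$, $a_{12}=6$, $a_{13}=a_{23}=1$
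and $\bx_0=(\frac23,\frac13-\delta,\delta)$ with $\delta>0$ small. Then
$\br^{(0)}=(2-5\delta,4+\delta,1-\delta)$ and $\bx_1=(\frac23,\frac13,0)$. As
$\delta\to0$, we have $\tilde g_1\to\frac83$ and $H_1\to0$.

\end{document}
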